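# Limits of the ring resummation for unbounded spins with rotationally invariant couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For identically distributed spins coupled by a rotationally invariant random matrix, the expansion of the free energy at fixed means and variances reduces, order by order, to ring diagrams. We determine how far this statement extends to the free energy itself, in the thermodynamic limit and at weak coupling $\beta$. For a single-spin law of finite variance, the ring sum is exact for all small $\beta$ if and only if the law is sub-Gaussian. Otherwise it has an extensive error at every small $\beta>0$, even when the complete marginal of each spin is fixed. We bound this error from both sides in terms of the tail. For tails $e^{-|x|^\alpha}$ with $0<\alpha<2$, fixing an even number $n$ of moments leaves an error per spin of exact order $\beta^{2(n-\alpha)/(2-\alpha)}$. Fixing the marginals leaves $\exp[-\Theta(\beta^{-\alpha/(2-\alpha)})]$. For symmetric laws with regular heavy tails and finite fourth moment, we compute the weak-coupling free energy at fixed variances exactly. For Laplace spins and a semicircular spectrum, its second-order term is eleven times the diagrammatic one.

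## 1 Introduction

A standard way to compute the free energy of many weakly interacting variables is to fix a few statistics of each variable and to expand in the couplings [1, 2]. The method is most effective for dense disordered couplings, where nearly all terms disappear in the thermodynamic limit. For Ising spins with rotationally invariant couplings, Parisi and Potters [3] resummed the remaining ones. Maillard et al. [4] conjectured that only simple cycles survive when both means and variances are fixed.

Kühn [5] supplied the cancellations behind this conjecture at all orders, using Feynman diagrams around a non-Gaussian theory. His argument is insensitive to the type of spin. He also proposes fixing further moments, up to the complete single-spin distribution, which is how the method is applied to spike counts in [6]. The expansions in [5] are formal power series. This leaves two questions. For which spins does the sum of the rings equal the free energy? When it does not, how much is gained by fixing more moments?

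The rigorous results closest to these questions treat spherical spins [7, 8] and Ising spins, first at high temperature [9, 10] and, in a recent preprint, at all temperatures [11]. To our knowledge, none of them addresses the constrained free energy of spins with heavy tails.

We answer both questions for identically distributed spins of finite variance and weak, rotationally invariant couplings without spectral outliers.

- The ring sum is exact near $\beta=0$ precisely for sub-Gaussian spins. For all other spins, no choice of single-spin constraints repairs it.
- We bound the error from above and below by expressions that differ only in constants. This is done for fixed marginals and, when all moments exist, for any even number of fixed moments (Theorem 1).
- For symmetric laws with regular heavy tails and finite fourth moment, we find the formula that replaces the ring sum at fixed variances (Theorem 2).

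The cancellations of [5] are not in question. What the diagrams miss is a rare phase, in which a finite fraction of the spins is large at the same time.

Several ingredients are borrowed. Meeting moment constraints through a rare large fluctuation is a classical device in maximum-entropy problems [12]. The condensation in Theorem 2 resembles that of the spherical model [13]. We treat the typical phase by the second-moment method, as in [9], and we correct marginals by the construction of Eckstein and Nutz [14].

Section 2 contains the statements and proofs, apart from one lemma that is proved in the appendix. Section 3 applies them to sparse Ising spins, to specific tails and to entropy estimates.

## 2 Methods

### 2.1 The Legendre transforms with respect to one-point source fields

Let $\mu$ be the single-spin law of the unperturbed theory, including the source fields around which one expands. We write $\langle\cdot\rangle$ for averages under $\mu$, and $\langle f;B\rangle=\langle f\mathbb 1_B\rangle$. We assume $\langle x\rangle=0$ and $\langle x^2\rangle=1$. A nonzero mean only adds the mean-field energy, and the variance can be absorbed into $\beta$.

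The couplings are $\beta K$, where $K=O\Lambda O^{\mathrm T}$ and $O$ is Haar distributed on $SO(N)$. The matrix $\Lambda$ is deterministic and diagonal, with entries in $[-1,1]$. Its empirical spectral law converges to a law $\rho$ of mean zero and positive variance. Its extreme entries converge to the endpoints $\lambda_\pm$ of the support of $\rho$. In particular $\operatorname{tr}K=o(N)$, and $\mathbf 1^{\mathrm T}K\mathbf 1=o(N)$ in probability.

If $\mu$ has $n\ge2$ moments, we define

$$
F_n(\beta)=\frac1N\inf_{f_1,\dots,f_N}\ln\int\exp\Big(\frac\beta2x^{\mathrm T}Kx-\sum_if_i(x_i)\Big)\,d\mu^{\otimes N}, \tag{1}
$$

where the $f_i$ are polynomials of degree at most $n$ with $\langle f_i\rangle=0$. In $F_\infty$ we allow all integrable $f_i$ with $\langle f_i\rangle=0$, which fixes the complete marginals.

In the notation of [5], $NF_2=\Gamma_0^K-\Gamma^K$, up to the diagonal term $\frac\beta2\operatorname{tr}K$. We have $F_\infty\le F_n\le F_2\le\beta/2$, where the last bound follows from choosing $f_i=\beta(x^2-1)/2$.

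For a unit vector $u$, put

$$
G_N(t)=\frac1N\ln\mathbb E\,e^{Nt\,u^{\mathrm T}Ku/2},
$$

where $\mathbb E$ averages over $O$. Guionnet and Maïda [7] proved that, under our assumptions, $G_N(t)$ has a limit $G(t)$ for every $t$. They also proved that for small $t$

$$
G(t)=\sum_{p\ge2}\frac{c_p}{2p}\,t^p, \tag{2}
$$

where $c_p$ are the free cumulants of $\rho$. The simple cycles of length $p$ converge to $c_p$ [4], so $G(\beta)$ is the ring sum.

The functions $G_N$ are convex and $\frac12$-Lipschitz, so they converge locally uniformly. We fix $A\ge1$, depending only on $\rho$, such that (2) holds and $0\le G''\le2A$ on $[0,1/A]$. Throughout, $\beta\le1/(2A)$.

Our subject is the error

$$
\Delta_n(\beta)=F_n(\beta)-G(\beta).
$$

The limit $N\to\infty$ is always taken first. A bound on $\Delta_n$ means that, for every $\varepsilon>0$, it holds up to $\varepsilon$ with probability tending to one. Terms $o(1)$ are understood in the same way.

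### 2.2 Two spins, and the general result

The obstruction can be seen with two spins. Take $K_{12}=K_{21}=1$ and $K_{11}=K_{22}=0$, and let $\mu$ be the Laplace law. By symmetry and convexity, it suffices to consider $f_1=f_2=d(x^2-1)/2$.

Perturbation theory gives $d=\beta^2+\dots$, but the integral in (1) is finite only for $d\ge\beta$. For small $\beta$ the infimum is therefore attained at $d=\beta$, and

$$
F_2=\frac12\ln\Big\langle e^{-\frac\beta2[(x_1-x_2)^2-2]}\Big\rangle=\frac{\beta^2}4+\frac{\beta^2}8\big(\langle x^4\rangle-1\big)+O(\beta^3).
$$

The diagrams produce only the first term.

Sources of higher degree suppress large spins at a lower cost. This cost is set by the scale on which the tail of $\mu$ first exceeds a broad Gaussian. For integers $k\ge1$ and for $a>0$, define

$$
p_k=\mu\big(2^k\le|x|<2^{k+1}\big),\qquad L_a=\min\{2^k:\ p_k\ge e^{-a4^k}\},\qquad T_a=\langle x^2;|x|\ge L_a\rangle .
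$$

If there is no such $k$, we set $L_a=\infty$ and $T_a=0$.

We call $\mu$ sub-Gaussian if $\langle e^{\epsilon x^2}\rangle<\infty$ for some $\epsilon>0$. Since $p_k\le4^{-k}$, this is equivalent to

$$
b(\mu):=\inf_{k\ge1}4^{-k}\ln(1/p_k)>0 .
$$

The scale $L_a$ is infinite for $a<b(\mu)$ and finite for $a>b(\mu)$.

**Theorem 1.** *There are constants $c,\beta_0>0$, depending only on $\rho$, with the following properties.*

*(a) For every $\mu$ of mean zero and variance one, and every $0<\beta\le\beta_0$,*

$$
c\,\beta\,T_{c\beta}\le\Delta_\infty(\beta)\le2\beta\,T_{16\beta}. \tag{3}
$$

*If in addition $L_{16\beta}=\infty$, then $\Delta_n(\beta)=0$ for all $2\le n\le\infty$.*

*(b) Suppose that $\mu$ has all moments and is not sub-Gaussian, and let $n\ge2$ be even. There are $c',C',\beta'>0$, depending on $\rho$, $\mu$ and $n$, such that for $0<\beta\le\beta'$*

$$
c'\beta^2L_{c\beta}^{\,4-2n}\le\Delta_n(\beta)\le C'\beta^2L_{16\beta}^{\,4-2n}. \tag{4}
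$$

Both directions use the fact that $\mu$ has light tails below $L_a$.

**Lemma 1.** *For $0<a\le1$ and $L=L_a$, with an absolute constant $C$,*

$$
aL^2\ge1,\qquad\langle e^{ax^2/8};|x|<L\rangle\le3,\qquad\langle x^4e^{ax^2/16};|x|<L\rangle\le Ca^{-3/2}.
$$

*Proof.* If $L=2^k$ is finite, then $e^{-aL^2}\le p_k\le1/4$, which gives the first bound.

For $2^k<L$ we have both $p_k\le4^{-k}$ and $p_k<e^{-a4^k}$. Taking the geometric mean gives $p_k\le2^{-k}e^{-a4^k/2}$. On this shell, $x^2<4^{k+1}$. The second quantity is therefore at most $e^{1/2}+\sum_{k\ge1}2^{-k}\le3$. The third is at most

$$
16e^{1/4}+16\sum_{k\ge1}8^ke^{-a4^k/4}\le Ca^{-3/2}.\qquad\blacksquare
$$

### 2.3 Upper bounds: choosing the source fields

Let $g\ge0$ be integrable. At every site we use the source

$$
f=\beta G'(\beta)(x^2-1)+g-\langle g\rangle .
$$

For a configuration $x$, put $z=\beta(|x|^2/N-1)\ge-\beta$. The average over $O$ of the integral in (1) is

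$$
e^{NG(\beta)}\int\exp\Big(NR(z)-\sum_i\big(g(x_i)-\langle g\rangle\big)\Big)d\mu^{\otimes N},
$$

where $R(z)=G_N(\beta+z)-G(\beta)-G'(\beta)z$.

The function $R$ is 1-Lipschitz, and $R(z)\le Az^2+o(1)$ uniformly on $[-\beta,1/(2A)]$. Hence, uniformly for all $z\ge-\beta$,

$$
R(z)\le\max_{|s|\le1}\Big(sz-\frac{s^2}{4A}\Big)+o(1).
$$

Restricting $s$ to multiples of $1/N$ lowers the maximum by at most $1/(4AN^2)$. We bound the exponential of this restricted maximum by the sum over the $2N+1$ values of $s$. Each summand factorizes over the sites.

Put $Y_s=s\beta x^2-g(x)$. Markov's inequality, followed by $\ln w\le w-1$, gives

$$
\Delta_n\le\max_{|s|\le1}\Big(\ln\langle e^{Y_s}\rangle-\langle Y_s\rangle-\frac{s^2}{4A}\Big)\le\max_{|s|\le1}\Big(\langle e^{Y_s}-1-Y_s\rangle-\frac{s^2}{4A}\Big), \tag{5}
$$

whenever $f$ is admissible for $F_n$. In the rest of this subsection, $L=L_{16\beta}$.

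**Fixed marginals.** Choose $g=\beta x^2\mathbb 1_{|x|\ge L}$.

For $|x|<L$ we have $e^{Y_s}-1-Y_s\le\frac12s^2\beta^2x^4e^{\beta x^2}$. By Lemma 1, this region contributes at most $Cs^2\beta^{1/2}$, which is at most $s^2/(4A)$ if $\beta_0$ is small.

For $|x|\ge L$ we have $-2\beta x^2\le Y_s\le0$, so $e^{Y_s}-1-Y_s\le2\beta x^2$. This proves the upper bound in (3).

If $L=\infty$, then $g=0$ and the source is quadratic. In that case we obtain $\Delta_n\le0$ for every $n$.

**Fixed moments.** Choose $g=\kappa x^n$ with $\kappa=\beta L^{2-n}$. Then $Y_s\le0$ for $|x|\ge L$, and $Y_s\le\beta x^2$ everywhere. Lemma 1 gives $\langle\max(1,e^{Y_s})^2\rangle\le4$.

Now use $e^Y-1-Y\le\frac12Y^2\max(1,e^Y)$ and the Cauchy–Schwarz inequality to get

$$
\langle e^{Y_s}-1-Y_s\rangle\le2s^2\beta^2\langle x^8\rangle^{1/2}+2\kappa^2\langle x^{4n}\rangle^{1/2}.
$$

For small $\beta$, the first term is absorbed by $s^2/(4A)$ in (5). This proves the upper bound in (4).

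### 2.4 Lower bounds: a typical phase and rare phases

Let $D$ denote relative entropy. For a law $P$ on $\mathbb R^N$, define

$$
\mathcal A(P)=\frac1N\Big[\frac\beta2E_P\,x^{\mathrm T}Kx-D(P\Vert\mu^{\otimes N})\Big].
$$

By the Gibbs variational inequality, the logarithm in (1) is at least

$$
N\mathcal A(P)-\sum_iE_Pf_i(x_i). \tag{6}
$$

Thus $F_n\ge\mathcal A(P)$ whenever every marginal of $P$ has the same first $n$ moments as $\mu$. For $n=\infty$, the marginals must equal $\mu$.

The functional $\mathcal A$ is concave. We can therefore build $P$ as a mixture and estimate each phase separately.

#### 2.4.1 The two kinds of phases

The typical phase reproduces the ring sum. It requires only a fourth moment, which matters because we shall truncate $\mu$ at very large values.

**Lemma 2.** *Let $\nu$ have variance $v$ and central fourth moment $\nu_4$, with $\beta^2\nu_4\le1/(16A^2)$. Then there is a law $P_\nu$, depending on $K$, all of whose marginals equal $\nu$, such that*

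$$
\mathcal A(P_\nu)\ge G(\beta v)-D(\nu\Vert\mu)-o(1).
$$

The proof is in the appendix. Convexity and $0\le G'(\beta)\le2A\beta$ also give

$$
G(\beta v)\ge G(\beta)-2A\beta^2\delta\qquad\text{if }v\ge1-\delta,\ \delta\ge0. \tag{7}
$$

Removing variance from the typical phase therefore lowers the ring term only at rate $\beta^2$. We now show that a rare phase gains at rate $\beta$.

Apply Lemma 2 to unbiased Ising spins at coupling $t=1/(4A)$. It shows that, with probability tending to one, some $\sigma\in\{\pm1\}^N$ satisfies

$$
\sigma^{\mathrm T}K\sigma\ge40\,\theta N,\qquad\theta:=\frac{G(t)}{40t}>0 .
$$

We call $S=\pm[2^k,2^{k+1})$, for $k\ge1$, a half-shell of level $k$. If $w_S=\mu(S)>0$, let $\mu_S$ be $\mu$ conditioned on $S$.

Let $\nu$ be a background law with mean $m_\nu\in[-1,1]$ and variance at most 2. Define $Q_{S,\nu}$ as follows. First draw a uniform sign $\eta$. Then draw the spins independently, from $\mu_S$ where $\eta\sigma_i=1$ and from $\nu$ elsewhere. Because of the random sign, every marginal is exactly $(\mu_S+\nu)/2$.

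**Lemma 3.** *With probability tending to one, simultaneously for all such $S$ and $\nu$,*

$$
\mathcal A(Q_{S,\nu})\ge\theta\beta4^k-\tfrac12\ln(1/w_S)-\tfrac12D(\nu\Vert\mu).
$$

*Proof.* Let $m_S$ be the mean of $\mu_S$. Averaging over $\eta$ gives

$$
E\,x^{\mathrm T}Kx=\Big(\frac{m_S-m_\nu}2\Big)^2\sigma^{\mathrm T}K\sigma+\Big(\frac{m_S+m_\nu}2\Big)^2\mathbf 1^{\mathrm T}K\mathbf 1+\frac{\operatorname{Var}\mu_S+\operatorname{Var}\nu}2\operatorname{tr}K .
$$

Since $|m_S-m_\nu|\ge2^{k-1}$, the first term is at least $\frac52\theta N4^k$. The other two are $4^ko(N)$, uniformly in $S$ and $\nu$. The sum is thus at least $2\theta N4^k$.

By convexity, the relative entropy is at most the average over $\eta$ of the relative entropies of the two product laws. This average is $\frac N2[\ln(1/w_S)+D(\nu\Vert\mu)]$. $\blacksquare$

We now set $c=\theta/56$, $a=c\beta$, $L=L_a$ and $T=T_a$. We take $\beta_0$ small enough that $a\le1/4$.

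#### 2.4.2 Fixed marginals

Let $p=\mu(|x|\ge L)$, and let $\nu$ be $\mu$ conditioned on $|x|<L$. Using $aL^2\ge1$, we find

$$
p\le aT\le\tfrac14,\qquad D(\nu\Vert\mu)\le2p,\qquad m_\nu^2\le\frac{pT}{(1-p)^2}\le T,\qquad1-2T\le\operatorname{Var}\nu\le2 .
$$

By Lemma 1, the central fourth moment of $\nu$ is $O(a^{-3/2})$. Hence Lemma 2 applies if $\beta_0$ is small, uniformly in $\mu$.

If $L=\infty$, then $\nu=\mu$ and we obtain $\Delta_\infty\ge0$, as required. Otherwise write $L=2^{k_0}$ and take

$$
P=(1-2p)P_\nu+\sum_S2w_S\,Q_{S,\nu},
$$

where $S$ runs over all half-shells of positive mass and level $k\ge k_0$. Each marginal of $P$ is $(1-p)\nu+\sum_Sw_S\mu_S=\mu$.

We have $T/4\le\sum_Sw_S4^k\le T$. To bound the entropy of the weights, compare them with the numbers $p\,2^{-(k-k_0+2)}$, whose sum is at most $p$. Since $p\ge p_{k_0}\ge e^{-aL^2}$, Gibbs' inequality yields

$$
\sum_Sw_S\ln\frac1{w_S}\le p\ln\frac1p+\ln2\sum_Sw_S(k-k_0+2)\le paL^2+\frac2{L^2}\sum_Sw_S4^k\le3aT .
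$$

By Lemma 2 and (7), the typical phase contributes at least

$$
G(\beta)-4A\beta^2T-3p-o(1).
$$

By Lemma 3, the rare phases together contribute at least $\theta\beta T/2-3aT-p$. Adding the two and using $p\le aT$ gives

$$
\Delta_\infty\ge\Big(\frac{\theta\beta}2-4A\beta^2-7a\Big)T\ge\frac{\theta\beta}4\,T
$$

as soon as $4A\beta\le\theta/8$. Since $\Delta_n\ge\Delta_\infty$, this completes the proof of Theorem 1(a).

#### 2.4.3 Fixed moments

When only $n$ moments are fixed, the weight of a rare phase is no longer limited by the mass of the tail. In this subsection, constants may depend on $\rho$, $\mu$ and $n$.

As $\mu$ is not sub-Gaussian, $L$ is finite. One of the half-shells $S=\pm[L,2L)$ has $w_S\ge e^{-aL^2}/2$. Lemma 3 and $aL^2\ge1$ give

$$
\mathcal A(Q_{S,\mu})\ge(\theta\beta-a)L^2 .
$$

The support of $\mu$ is infinite, so $1,x,\dots,x^n$ are linearly independent in $L^1(\mu)$. Hence there are bounded functions $\phi_1,\dots,\phi_n$ with $\langle\phi_jx^l\rangle=\delta_{jl}$ for $0\le l\le n$. For $0<\pi\le1/2$, put

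$$
\nu=\Big(1+\sum_{l=1}^n\epsilon_l\phi_l\Big)\mu,\qquad\epsilon_l=\frac{\pi}{2(1-\pi)}\Big(\langle x^l\rangle-\int x^ld\mu_S\Big)=O(\pi L^l).
$$

If $\pi L^n$ is small, then $\nu$ is a probability law with density at most 2 with respect to $\mu$. It satisfies $\operatorname{Var}\nu\ge1-C\pi L^2$. Bounding relative entropy by the $\chi^2$ divergence gives $D(\nu\Vert\mu)\le C\pi^2L^{2n}$.

By the choice of the $\epsilon_l$, the mixture $(1-\pi)P_\nu+\pi Q_{S,\mu}$ has exactly the required moments at every site. For small $\beta$, Lemma 2 and (7) give

$$
\Delta_n\ge\pi(\theta\beta-a-C\beta^2)L^2-C\pi^2L^{2n}\ge\tfrac12\pi\theta\beta L^2-C\pi^2L^{2n}.
$$

Choose $\pi=\theta\beta L^{2-2n}/(4C)$. Then $\pi L^n=O(\beta)$ is indeed small, and

$$
\Delta_n\ge\frac{\theta^2}{16C}\,\beta^2L^{4-2n}.
$$

This completes the proof of Theorem 1(b). $\blacksquare$

### 2.5 The exact free energy at fixed variances

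For $n=2$ the rare phase can be moved to infinity. If the tails are two-sided and regular, it can then align with the leading eigenvectors of $K$. For $0\le v\le1$, define

$$
I(v)=\sup_{u\ge0}\big[-uv-\ln\langle e^{-ux^2}\rangle\big].
$$

**Theorem 2.** *Let $\mu$ be symmetric, with variance one and $\mu_4=\langle x^4\rangle<\infty$. Suppose that $\ln\mu([t-r,t+r])=o(t^2)$ as $t\to\infty$, for some $r>0$. Then, for all sufficiently small $\beta>0$, in probability,*

$$
\lim_{N\to\infty}F_2(\beta)=\max_{0\le v\le1}\Big[G(\beta v)+\frac{\beta\lambda_+}2(1-v)-I(v)\Big]. \tag{8}
$$

*As $\beta\to0$, the right-hand side equals*

$$
\Big[\frac{c_2}4+\frac{\lambda_+^2(\mu_4-1)}8\Big]\beta^2+o(\beta^2). \tag{9}
$$

*Proof.* **Upper bound.** Let $\lambda_N$ be the largest eigenvalue of $K$, and take $f_i=\beta\lambda_N(x^2-1)/2$. With $q=|x|^2/N$, the average over $O$ of the integral in (1) is $\int e^{N\psi_N(q)}d\mu^{\otimes N}$, where

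$$
\psi_N(q)=G_N(\beta q)+\frac{\beta\lambda_N}2(1-q).
$$

The function $\psi_N$ is nonincreasing and $\beta$-Lipschitz, and it converges uniformly on $[0,1]$. Chernoff's bound gives $\mu^{\otimes N}(q\le v)\le e^{-NI(v)}$.

Divide $[0,1]$ into $N$ equal intervals, and bound $\psi_N(q)$ by $\psi_N(1)$ for $q>1$. Since $I(1)=0$, the averaged integral is at most $(N+1)\exp[\beta+N\max_{[0,1]}(\psi_N-I)]$. Markov's inequality gives the upper bound in (8).

**The maximizer.** The function $u\mapsto\ln\langle e^{-ux^2}\rangle$ is twice continuously differentiable on $[0,\infty)$. Its derivatives at zero are $-1$ and $\mu_4-1>0$. Therefore

$$
I(1-\delta)=\frac{\delta^2}{2(\mu_4-1)}\,(1+o(1))\qquad(\delta\downarrow0).
$$

A maximizer $v$ in (8) satisfies $I(v)\le\beta(1-v)$, by comparison with $v=1$. Convexity of $I$ then forces $1-v=O(\beta)$. In this range $G(\beta v)=G(\beta)+O(\beta^3)$, and maximizing over $\delta=1-v$ gives (9).

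For small $\beta$, this $v$ is the variance of a law $\nu\propto e^{-ux^2}\mu$ with small $u\ge0$, and $D(\nu\Vert\mu)=I(v)$. The law $\nu$ is centered and has bounded fourth moment, so Lemma 2 applies to it.

**Lower bound.** Fix $\varepsilon>0$. Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalues above $\lambda_+-\varepsilon$. Its rank $M$ is of order $N$. Concentration on the sphere gives $\max_i|N\Pi_{ii}/M-1|\to0$ in probability. The correlation matrix $B_{ij}=\Pi_{ij}/\sqrt{\Pi_{ii}\Pi_{jj}}$ thus satisfies

$$
N^{-1}\operatorname{tr}(KB)\ge\lambda_+-\varepsilon-o(1).
$$

Now keep $N$ and $K$ fixed. Let $y$ be $\sqrt N$ times a uniformly chosen column of $B^{1/2}$, so that $E\,yy^{\mathrm T}=B$. Given $y$, draw the $x_i$ independently. Use $\mu$ conditioned on $|x_i-ty_i|\le r$ if $y_i\ne0$, and use $\mu$ otherwise. Call the resulting law $Q_t$. As $t\to\infty$, the tail assumption gives

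$$
D(Q_t\Vert\mu^{\otimes N})=o(t^2),\qquad E_{Q_t}xx^{\mathrm T}=t^2B+O(t).
$$

Put $\pi=(1-v)/t^2$ and $P_t=(1-\pi)P_\nu+\pi Q_t$. Under $P_t$, each spin has mean tending to 0 and second moment tending to 1. For any fixed quadratic sources, the last term in (6) therefore vanishes as $t\to\infty$. Taking the infimum over the sources afterwards, we obtain

$$
F_2\ge\mathcal A(P_\nu)+\frac{\beta(1-v)}{2N}\operatorname{tr}(KB).
$$

Letting $N\to\infty$ and then $\varepsilon\to0$ proves (8). $\blacksquare$

## 3 Applications

### 3.1 The range of validity, and sparse Ising spins

Theorem 1(a) gives, for every $n$ for which $F_n$ is defined,

$$
\Delta_n(\beta)=0\ \text{ if }\ \beta<\min\{\beta_0,\ b(\mu)/16\},\qquad\Delta_n(\beta)>0\ \text{ if }\ b(\mu)/c<\beta\le\beta_0 .
$$

This proves that the ring sum is exact for all small $\beta$ if and only if $\mu$ is sub-Gaussian. It also locates the breakdown up to a constant factor whenever $b(\mu)$ is small. The series (2) gives no warning of it, since its radius of convergence does not depend on $\mu$.

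Bounded spins are affected too. Consider a binary unit that is active with probability $p\le1/5$, standardized to variance one. All $F_n$ coincide, and $b(\mu)\asymp p\ln(1/p)$. The ring sum is exact for $\beta$ below a small multiple of $p\ln(1/p)$. From a large multiple of this scale up to $\beta_0$, we have $T_{c\beta}=1-p$. There the error is of order $\beta$, whereas the ring sum itself is of order $\beta^2$.

### 3.2 What is gained by fixing more moments

Inserting specific tails into (3) and (4) gives the following orders as $\beta\to0$. Here $\ell=\ln(1/\beta)$, $n$ is even, and the tail conditions refer to large $k$.

| Tail | $L_\beta$ | $\Delta_n$ | $\Delta_\infty$ |
|---|---|---|---|
| Poisson, $\ln(1/p_k)\asymp k2^k$ | $\ell/\beta$ | $\beta^{2n-2}\ell^{4-2n}$ | $e^{-\Theta(\ell^2/\beta)}$ |
| Geometric or Laplace | $1/\beta$ | $\beta^{2n-2}$ | $e^{-\Theta(1/\beta)}$ |
| $\ln(1/p_k)\asymp2^{\alpha k}$, $0<\alpha<2$ | $\beta^{-1/(2-\alpha)}$ | $\beta^{2(n-\alpha)/(2-\alpha)}$ | $e^{-\Theta(\beta^{-\alpha/(2-\alpha)})}$ |
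| $p_k\asymp2^{-\gamma k}$, $\gamma>2$ | $\sqrt{\ell/\beta}$ | not covered by (4) | $\beta^{\gamma/2}\ell^{1-\gamma/2}$ |

For geometric counts, the expansion thus fails at second order when two moments are fixed, and at sixth order when four are fixed.

For a semicircular spectrum, $\lambda_+^2=4c_2$. Under the assumptions of Theorem 2, the true second-order term (9) is then $2\mu_4-1$ times the diagrammatic one. The Laplace law has $\mu_4=6$, which gives the factor eleven.

At fixed marginals, the series (2) is asymptotic to all orders if and only if $\mu$ has all moments. If it has, then $T_a\le\langle|x|^{2+2j}\rangle a^j$ for every $j$, and (3) applies. If it has not, there is a $\gamma>0$ with $p_k\ge2^{-\gamma k}$ for infinitely many $k$. For such $k$, choose $\beta$ by $c\beta=\gamma k4^{-k}\ln2$. Then $L_{c\beta}\le2^k$, and (3) gives $\Delta_\infty\ge c\beta4^kp_k\ge\beta^\gamma$ once $k$ is large.

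### 3.3 The ring sum as a maximum entropy

The same mechanism affects the inverse problem. Let $\mathcal C(P)=D(P\Vert\bigotimes_iP_i)$ be the multi-information. Maximizing the entropy at fixed marginals and covariance matrix $\Sigma$ amounts to minimizing $\mathcal C$. The ring approximation to this minimum is $-\frac12\ln\det\Sigma$ [5, 6].

Take the mean-field scaling $\Sigma_{ii}=1$ and $\Sigma_{ij}=\gamma/N$ for $i\ne j$, with $\gamma>0$ fixed. The ring value tends to $\frac12[\gamma-\ln(1+\gamma)]>0$.

**Proposition 1.** *For these constraints, $\limsup_{N\to\infty}\inf_P\mathcal C(P)\le2\gamma\,b(\mu)$. In particular, the infimum tends to zero if $\mu$ is not sub-Gaussian.*

*Proof.* Fix a half-shell $S$ of positive mass, and define $\pi$ by $\pi m_S^2/(1-\pi)=\gamma/N$. For large $N$, the measure $\nu=(\mu-\pi\mu_S)/(1-\pi)$ is a probability law, and the $\chi^2$ bound gives $D(\nu\Vert\mu)=O(N^{-2})$.

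The mixture $P=(1-\pi)\nu^{\otimes N}+\pi\mu_S^{\otimes N}$ has marginals $\mu$ and covariance matrix $\Sigma$. By convexity,

$$
\mathcal C(P)\le\frac{\gamma\ln(1/w_S)}{m_S^2}+o(1).
$$

The heavier half-shell of level $k$ satisfies $m_S^2\ge4^k$ and $\ln(1/w_S)\le2\ln(1/p_k)$. Optimizing over $k$ proves the claim. $\blacksquare$

In [5], the ring approximation at this scaling is justified on the condition that higher-order correlations are negligible. Proposition 1 shows that such a condition cannot be dropped, for instance for Poisson marginals.

## 4 Discussion

Fixing the variances removes the single-spin law from every coefficient of the expansion in the thermodynamic limit. The free energy still depends on that law through its tail. A typical phase gains interaction free energy quadratically in $\beta$, while a rare phase gains it linearly. Only a sub-Gaussian tail makes every rare phase too costly at weak coupling.

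### 4.1 Further applications

Heavy-tailed priors are common in the inference problems for which these expansions are used, including matrix factorization. The relevant law $\mu$ includes the unperturbed sources. A heavy-tailed prior at its natural variance is not sub-Gaussian. At a reduced variance it acquires a Gaussian factor, and section 3.1 then gives a nonzero range of validity. It would be useful to find the corresponding criterion for rectangular couplings and for marginals that vary between sites.

### 4.2 Further theoretical development

Theorem 1 does not identify the constants, and it does not show that $F_n$ converges when the error is nonzero. For $n>2$, our rare phases have bounded amplitude and are built from sign vectors rather than eigenvectors. We therefore expect the sharp constants to involve spin-glass ground-state energies in place of $\lambda_+$.

## 5 Appendix: proof of Lemma 2

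If all marginals of $P$ equal $\nu$, then $D(P\Vert\mu^{\otimes N})=\mathcal C(P)+ND(\nu\Vert\mu)$. We must therefore find such a $P$ with

$$
\frac\beta2E_P\,x^{\mathrm T}Kx-\mathcal C(P)\ge NG(\beta v)-o(N). \tag{10}
$$

**Correcting marginals.** Following [14], draw $x\sim P$ and pass each coordinate independently through a Markov kernel that maps $P_i$ to a prescribed marginal. Call the output $x'$. By data processing, the multi-information does not increase. Since $\Vert K\Vert\le1$,

$$
\big|E\,x'^{\mathrm T}Kx'-E\,x^{\mathrm T}Kx\big|\le\big(E|x'-x|^2\;E|x'+x|^2\big)^{1/2}. \tag{11}
$$

Centering $\nu$ changes the left-hand side of (10) by a multiple of $\mathbf 1^{\mathrm T}K\mathbf 1=o(N)$. Next, replace the spin by its conditional expectation on a fine finite partition. This approximates it in $L^2$ and does not increase its fourth moment. By (11) and the continuity of $G$, we may thus assume that $\nu$ is centered and finitely supported.

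**First and second moments.** Choose empirical laws $\nu_N\to\nu$ on the support of $\nu$, with second moments $v_N$. Let $\mathcal T$ be the set of configurations with empirical law $\nu_N$. Put

$$
Z=\frac1{|\mathcal T|}\sum_{x\in\mathcal T}e^{\beta x^{\mathrm T}Kx/2},
$$

and let $P$ be the corresponding Gibbs law on $\mathcal T$. Then $\mathbb EZ=e^{NG(\beta v)+o(N)}$.

For $x,x'\in\mathcal T$, let $\omega$ be their joint empirical law, and let $q=x\cdot x'/N$. The vectors $x\pm x'$ are orthogonal, so

$$
x^{\mathrm T}Kx+x'^{\mathrm T}Kx'=N(v_N+q)\,u^{\mathrm T}Ku+N(v_N-q)\,u'^{\mathrm T}Ku'
$$

for some orthonormal pair $u,u'$.

Condition on $O^{\mathrm T}u$. Then $O^{\mathrm T}u'$ is uniform on the unit sphere of the orthogonal complement. By interlacing, the eigenvalues of the compression of $\Lambda$ to this complement are bounded above by the $N-1$ largest entries of $\Lambda$. The spherical integral is increasing in each eigenvalue. Applying [7] in dimensions $N-1$ and $N$ gives, uniformly in $q$,

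$$
\begin{aligned}
\frac1N\ln\mathbb E\,e^{\frac\beta2(x^{\mathrm T}Kx+x'^{\mathrm T}Kx')}&\le G(\beta(v_N+q))+G(\beta(v_N-q))+o(1)\\
&\le2G(\beta v)+2A\beta^2q^2+o(1).
\end{aligned}\tag{12}
$$

The second line uses $\beta v\le\beta\sqrt{\nu_4}\le1/(4A)$.

Let $\omega_0=\nu_N\otimes\nu_N$. The function $(\xi,\xi')\mapsto\xi\xi'$ has second moment at most $\nu_4+o(1)$ under both $\omega$ and $\omega_0$. Its means under these two laws are $q$ and $o(1)$. Write

$$
\omega-\omega_0=(\sqrt\omega-\sqrt{\omega_0})(\sqrt\omega+\sqrt{\omega_0})
$$

and apply the Cauchy–Schwarz inequality. Since $\sum(\sqrt\omega-\sqrt{\omega_0})^2\le D(\omega\Vert\omega_0)=\mathcal C(\omega)$, we obtain

$$
q^2\le4\nu_4\,\mathcal C(\omega)+o(1),\qquad\text{and hence}\qquad2A\beta^2q^2\le\tfrac12\mathcal C(\omega)+o(1).
$$

There are polynomially many joint empirical laws. By Stirling's formula, the fraction of pairs with a given $\omega$ is $e^{-N\mathcal C(\omega)+O(\ln N)}$. Summing (12) over pairs therefore gives, for each $\delta\ge0$,

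$$
\mathbb E\big[Z^2\,P^{\otimes2}(\mathcal C(\omega)\ge\delta)\big]\le e^{N[2G(\beta v)-\delta/2+o(1)]}. \tag{13}
$$

**The value of the Gibbs law.** By (13) with $\delta=0$ and the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-o(N)}$.

The function $O\mapsto N^{-1}\ln Z$ is $\beta v_N$-Lipschitz in the Frobenius norm. On $SO(N)$, a function with bounded Lipschitz constant deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c''N\varepsilon^2}$, for some $c''>0$ [15, section 4.4]. These two facts, together with Jensen's inequality, give

$$
N^{-1}\ln Z\to G(\beta v)\quad\text{in probability}.
$$

Let $H$ denote Shannon entropy. Concavity gives $\sum_iH(P_i)\le NH(\nu_N)=\ln|\mathcal T|+O(\ln N)$. Hence

$$
\frac\beta2E_P\,x^{\mathrm T}Kx-\mathcal C(P)\ge\frac\beta2E_P\,x^{\mathrm T}Kx+H(P)-\ln|\mathcal T|-O(\ln N)=\ln Z-O(\ln N).
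$$

So $P$ satisfies (10).

**Its marginals.** Combining (13) with the convergence of $N^{-1}\ln Z$ shows that $P^{\otimes2}(\mathcal C(\omega)\ge\delta)\to0$ in probability, for every $\delta>0$. By Pinsker's inequality, for each point $\xi$ in the support of $\nu$,

$$
\frac1N\sum_iP_i(\xi)^2=E_{P^{\otimes2}}\,\omega(\xi,\xi)\to\nu(\xi)^2 .
$$

Also $N^{-1}\sum_iP_i(\xi)=\nu_N(\xi)$. It follows that $N^{-1}\sum_i(P_i(\xi)-\nu(\xi))^2\to0$.

Finally, correct each marginal to $\nu$ by a maximal coupling. The support is bounded, so $E|x'-x|^2=o(N)$. By (11), the corrected law still satisfies (10), and all its marginals are exactly $\nu$. $\blacksquare$

## References

[1] T. Plefka, J. Phys. A **15** (1982) 1971.

[2] A. Georges and J. S. Yedidia, J. Phys. A **24** (1991) 2173.

[3] G. Parisi and M. Potters, J. Phys. A **28** (1995) 5267.

[4] A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. Mézard and L. Zdeborová, *High-temperature expansions and message passing algorithms*, J. Stat. Mech. (2019) 113301.

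[5] T. Kühn, *Diagrammatics of free energies with fixed variance for high-dimensional data*, arXiv:2504.03631.

[6] T. Kühn, G. Mahuas and U. Ferrari, *Diagrammatic expansion for the mutual-information rate in the realm of limited statistics*, arXiv:2504.06255.

[7] A. Guionnet and M. Maïda, *A Fourier view on the R-transform and related asymptotics of spherical integrals*, J. Funct. Anal. **222** (2005) 435.

[8] D. Belius, S. Briend and V. Fomichov, *TAP variational formula for 2-spin models with general interaction matrix and marginality*, arXiv:2610.13670.

[9] B. B. Bhattacharya and S. Sen, *High temperature asymptotics of orthogonal mean-field spin glasses*, J. Stat. Phys. **162** (2016) 63.

[10] Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, *Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model*, arXiv:2607.10102.

[11] OpenAI, *All-temperature pressure for orthogonally invariant Ising spin glasses*, preprint (2026), github.com/openai/math.

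[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd edition, Wiley (2006), chapter 12.

[13] T. H. Berlin and M. Kac, Phys. Rev. **86** (1952) 821.

[14] S. Eckstein and M. Nutz, *Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm*, SIAM J. Math. Anal. **54** (2022) 5922.

[15] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press (2010).
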